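# ENTROPY AND FREE ENERGY FROM A DIFFUSION PATH WITHOUT SMOOTHNESS BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a reversible diffusion on the $d$-dimensional torus continuously up to time $T$. Its potential and diffusion matrix are unknown. We assume known upper and lower bounds on the invariant density and on the diffusion matrix, but no bound on any modulus of continuity. For $d\ge2$ the potential cannot be estimated uniformly over this class. We show that its thermodynamics can be, in every dimension. The entropy, the free energy at any fixed temperature, and the integrated squared density can be estimated uniformly at a rate $T^{-\gamma}$, where $\gamma>0$ depends on $d$ and the bounds. Lipschitz integral functionals and the distribution of the energy can be estimated at rate $\log\log T/\log T$. For $d\ge3$ this is optimal up to the factor $\log\log T$. With sampling interval $\Delta$, the upper bounds acquire one further term, the $L^1$ modulus of continuity of the density at scale $\sqrt\Delta$.

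**Key words.** reversible diffusion, nonparametric estimation, integral functional, entropy, free energy, rough potential

**AMS subject classifications.** 62M05, 62G05, 60J60

## 1. Introduction.

A diffusion fitted to molecular data is often wanted for its thermodynamics. To fix ideas, consider the Smoluchowski equation on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t, \tag{1.1}$$

with $V$ normalized so that $\rho=e^{-V}$ is a probability density. The quantities of interest have the form

$$\Theta_F=\int_{\mathbb T^d}F(x,V(x))\,\rho(x)\,dx. \tag{1.2}$$

The choice $F(x,v)=v$ gives the entropy. The choice $F=e^{(1-\beta)v}$ gives the partition function $\int e^{-\beta V}$, and hence the free energy at inverse temperature $\beta$. The choice $F=|1-\rho_*(x)e^v|$ gives the $L^1$ error of a proposed density $\rho_*$.

The usual route to (1.2) is to estimate $V$ first. Pokern, Stuart, and Vanden-Eijnden [13] wrote the likelihood of (1.1) in terms of the occupation measure and the endpoints of the path. This measure is singular when $d\ge2$, and they showed that parametric maximum likelihood and fitting to a smoothed histogram are two ways of regularizing the same functional. Both suppress small scales. For $d\ge3$, a histogram with bins of side $h$ has variance of order $h^{2-d}/T$, so it misses structure below $T^{-1/(d-2)}$. Yet energy landscapes are commonly modeled as rough [22], and roughness on an arbitrarily small scale can change the entropy by an amount of order one.

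We show that this contribution can be recovered from the path, assuming only a bound on $|V|$. To see why, let $e^{-V_j}$ be a local average of $\rho$ at scale $h_j=r^j$, and write

$$V=\sum_{j\ge0}\ell_j,\qquad \ell_j=V_{j+1}-V_j. \tag{1.3}$$

Start the process at $x$ and wait somewhat longer than $h_j^2$. The probabilities of finding it in the windows of sizes $h_j$ and $h_{j+1}$ around $x$ are nearly proportional to their masses. A short piece of path thus carries some information about $\ell_j(x)$. This is too little to determine $\ell_j(x)$, but the record contains about $T/h_j^2$ such pieces. Averages of $\ell_j$ therefore become easier to estimate as the scale decreases.

Two difficulties remain. The transition densities are only uniformly Hölder continuous, so the bias must be removed without a Taylor expansion in space. Also, the series (1.3) is not uniformly convergent over the class, and a nonlinear $F$ couples all of its terms.

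The closest earlier work that we know is of three kinds.

1. For $n$ independent observations of a density of smoothness $s$, the quadratic functional has minimax rate $n^{-4s/(4s+d)}$ when $s<d/4$ [1, 2]. Entropy is treated in [7]. These rates degenerate as $s\to0$. Polynomial approximation and moment matching for nonsmooth functionals come from [10, 4]. We use both, as well as the recovery of a law from estimated moments, as in [8].

2. For scalar diffusions, the local time estimates $\rho$ at rate $T^{-1/2}$ [9]. In higher dimensions, the rates for the invariant density and the potential in [5, 19, 6] require smoothness bounds.

3. Ma [11] proposed computing entropy from coincidences along a trajectory. On finite product spaces, relative entropy can be estimated efficiently if one may request samples from conditional distributions [3]. We have no such oracle, and section 3 builds a substitute from a passively observed path.

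The paper is organized as follows.

1. In section 2 we state the results, for general reversible diffusions with unknown diffusion matrix.
2. In section 3 we construct short-time statistics whose expectations approximate products of the $\ell_j$, at a cost polynomial in the inverse accuracy.
3. In section 4 we sum over scales and prove the upper bounds.

Section 5 lists open questions. The appendix contains a kernel estimate and the lower bounds.

## 2. Inference for time-reversible processes.

**2.1. Setup.** We consider

$$dX_t=(\operatorname{div}a-a\nabla V)(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t \tag{2.1}$$

on $\mathbb T^d$, with generator $\rho^{-1}\operatorname{div}(\rho a\nabla)$. Fix a known constant $\Lambda>1$.

ASSUMPTION 1.

1. *The function $\rho=e^{-V}$ is a probability density with $\Lambda^{-1}\le\rho\le\Lambda$.*
2. *The matrix $a(x)$ is symmetric, with eigenvalues in $[\Lambda^{-1},\Lambda]$.*
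3. *Both $V$ and $a$ are smooth. No bound on their derivatives is imposed.*

Let $\mathcal M$ be the class of such models, and let $\mathcal M_0$ be the subclass with $a=\mathrm{Id}$. The process is stationary unless stated otherwise. For $0<\Delta\le1$ we observe it at the multiples of $\Delta$ in $[0,T]$. For $\Delta=0$ we observe the whole path, and every $t\geq0$ counts as a multiple of $\Delta$.

We write $|y|$ for the distance to the origin, $\rho(f)=\int f\rho\,dx$, and

$$\omega_\rho(h)=\sup_{|y|\le h}\|\rho(\cdot+y)-\rho\|_{L^1}.$$

Positive constants $c,C,C_1,\dots$ depend only on $d$ and $\Lambda$. Operators act on bounded measurable complex functions with the supremum norm.

Let $P_tf(x)=\int p_t(x,y)f(y)\rho(y)\,dy$ be the transition semigroup. The kernel $p_t$ is symmetric. We use the Nash–Moser–Aronson estimates, in the weighted form of [16, 20]. There is $\alpha=\alpha(d,\Lambda)\in(0,1)$ such that, for $0<t\le2$ and $|x-x'|\le\sqrt t$,

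$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}, \tag{2.2}$$

$$|p_t(x,y)-p_t(x',y)|\le C\Big(\frac{|x-x'|}{\sqrt t}\Big)^{\alpha}t^{-d/2}e^{-c|x-y|^2/t}. \tag{2.3}$$

By (2.2) and Doeblin's argument, for all $t\ge0$,

$$\|P_tf-\rho(f)\|_\infty\le Ce^{-ct}\|f\|_\infty,\qquad \mathbb E_x|X_t-x|\le C\sqrt t. \tag{2.4}$$

**2.2. What cannot be estimated.** We begin with three obstructions. Infima are over all estimators.

THEOREM 2.1. *There is $c>0$ such that the following hold for all $T\ge16$.*

1. *If $d\ge2$ and $\Delta=0$, then $\inf_{\hat V}\sup_{\mathcal M_0}\mathbb E\|\hat V-V\|_{L^1}\ge c$.*
2. *If $\Delta>0$, then $\inf_{\hat\Theta}\sup_{\mathcal M_0}\mathbb E|\hat\Theta-\rho(V)|\ge c$. The same holds for any finite number of independent draws from $\rho$.*
3. *If $d\ge3$ and $\Delta=0$, then $\inf_{\hat\Theta}\sup_{\mathcal M_0}\mathbb E\big|\hat\Theta-\|\rho-1\|_{L^1}\big|\ge c/\log T$.*

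The proof is given in section 6.2.

**2.3. What can be estimated.** Our main result is the following. The estimators depend on $d,\Lambda,T,\Delta$, and $F$, but not on $V$ or $a$.

THEOREM 2.2. *Let $d\ge1$, $T\ge16$, and $0\le\Delta\le1$. There are $\gamma=\gamma(d,\Lambda)>0$ and estimators for which the following bounds hold in every model satisfying Assumption 1.*

1. *If $F(x,v)=\sum_{m\ge0}g_m(x)v^m/m!$ with $g_m$ measurable and $|g_m|\le\kappa^{m+1}$, then*
$$\mathbb E|\hat\Theta_F-\Theta_F|\le C_\kappa\big(T^{-\gamma}+\omega_\rho(\sqrt\Delta)\big),$$
*where $C_\kappa$ depends only on $d,\Lambda$, and $\kappa$.*

2. *If $F$ is measurable, bounded by $1$, and $1$-Lipschitz in $v$, then*
$$\mathbb E|\hat\Theta_F-\Theta_F|\le C\Big(\frac{\log\log T}{\log T}+\omega_\rho(\sqrt\Delta)\Big).$$
*For $d=2$ the first term can be replaced by $(\log T/T)^{1/3}$.*

3. *The law $\nu$ of the energy $V(X_0)$ can be estimated in Wasserstein distance with*
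$$\mathbb E\,\mathcal W_1(\hat\nu,\nu)\le C\Big(\frac{\log\log T}{\log T}+\omega_\rho(\sqrt\Delta)\Big).$$

*In particular, for $\Delta=0$ these bounds are uniform over $\mathcal M$.*

Part 1 covers the entropy, the variance of the energy, $\int\rho^2$, and the free energy at any fixed temperature. It also covers the relative entropy and the squared Hellinger and $L^2$ distances to any given density $\rho_*$ with bounded logarithm.

For $d\ge3$ and $\Delta=0$, Theorem 2.1 shows that parts 2 and 3 are optimal up to the factor $\log\log T$, since $\|\rho-1\|_{L^1}=\int|1-e^v|\,\nu(dv)$. It also shows that the sampling term cannot be deleted. Thus a rougher potential calls for more frequent observation, but not for a longer record.

## 3. Local statistics.

**3.1. Windows and increments.** Let $h_j=r^j$, where $r=r(d,\Lambda)\le1/2$ is chosen in Lemma 3.3. Put

$$w_0=1,\qquad w_j(y)=(1+|y|/h_j)^{-d-1}\quad(j\ge1),\qquad q_j=\int w_j^2\,dy .$$

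Then $w_j(0)=1$ and $w_{j+1}\le w_j$. With constants independent of $r$,

$$ch_j^d\le q_j\le\int w_j\le Ch_j^d,\qquad \frac{w_j(x)}{w_j(y)}\le C\Big(1+\frac{|x-y|}{h_j}\Big)^{d+1}. \tag{3.1}$$

Define

$$\rho_j(x)=q_j^{-1}\int w_j(y)^2\rho(x+y)\,dy,\qquad V_j=-\log\rho_j,\qquad V_\infty=V.$$

We have $V_0=0$ and $|V_j|\le\log\Lambda$, and $V_j$ is $C/h_j$-Lipschitz.

Let $J=\min\{j:h_j^2<\Delta\}$, with $J=\infty$ if $\Delta=0$. Since $\omega_\rho(|y|)\le(1+|y|/h)\,\omega_\rho(h)$ for all $h>0$,

$$\|V_J-V\|_{L^1}\le C\omega_\rho(\sqrt\Delta). \tag{3.2}$$

For $j<J$ put $\ell_j=V_{j+1}-V_j$. For a tuple $\mathbf j=(j_1,\dots,j_m)$ put $\ell_{\mathbf j}=\ell_{j_1}\cdots\ell_{j_m}$. The purpose of this section is to prove the following.

THEOREM 3.1. *Let $1\le m\le L$ and $0\le j_1\le\dots\le j_m<J$. There is a function $\Phi$ of the observations on $[0,e^{C_1L}h_{j_1}^2]$ such that $|\Phi|\le e^{C_1L}$ and*

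$$|\mathbb E_x\Phi-\ell_{\mathbf j}(x)|\le e^{-L}$$

*for every model in $\mathcal M$ and every starting point $x$.*

The class $\mathcal M$ is translation invariant. It therefore suffices to treat $x=0$ and apply the resulting function to the path $X-X_0$.

**3.2. Probes.** A *probe* is a finite list of pairs $(\Phi_i,s_i)$. Here $s_i\ge0$ is a multiple of $\Delta$, and $\Phi_i$ is a real function of the observations on $[0,s_i]$ that does not depend on the model. In each model, the probe represents the operator

$$Kf(y)=\sum_i\mathbb E_y[\Phi_if(X_{s_i})].$$

We use the same letter for a probe and its operator. Its *cost at level $j$* is

$$|K|_j=\sum_i(1+s_i/h_j^2)\sup_{\mathcal M,\,y}(\mathbb E_y\Phi_i^2)^{1/2}.$$

Probes are added by joining their lists. They are multiplied by running one after the other and multiplying the weights $\Phi_i$. By the Markov property, this corresponds to composition of operators, and

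$$|K+K'|_j\le|K|_j+|K'|_j,\qquad |KK'|_j\le|K|_j|K'|_j,\qquad |K|_j\le|K|_{j+1}\le r^{-2}|K|_j. \tag{3.3}$$

Multiplication by a known bounded function is a probe of duration zero.

For $j<J$, choose a multiple $t_j$ of $\Delta$ in $[h_j^2,2h_j^2]$. Define

$$A_j=w_{j+1}P_{t_j}w_j^{-1},\qquad B_j=\frac{q_j}{q_{j+1}}\,w_j^{-1}P_{t_j}w_{j+1},$$

where functions act by multiplication. These are probes; for example, $A_j$ has weight $w_{j+1}(X_0)/w_j(X_{t_j})$. By (2.2) and (3.1), $|A_j|_j\le C$ and $|B_j|_j\le Cr^{-d}$.

**3.3. An exact recursion.** We would like to represent the rank-one projections

$$S_jf=w_j\,\frac{\rho(w_jf)}{\rho(w_j^2)},$$

which play the role of fresh samples from $\rho$ in the $j$th window. By (3.1), $\|S_j\|\le C$. Since $P_t1=1$ and $\rho(P_tf)=\rho(f)$, we have the identity

$$A_jS_jB_j=e^{-\ell_j(0)}S_{j+1}. \tag{3.4}$$

Thus $S_{j+1}$ is a spectral projection of $A_jS_jB_j$, and $\ell_j(0)$ is read off from the eigenvalue. The next lemma shows that an error in $S_j$ has little effect on this projection.

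LEMMA 3.2. *There are constants $C$ and $b\ge2$, independent of $r$, with the following property. For each model and each $j<J$ there is a linear functional $\mu_j$ on bounded operators such that*

$$\|A_jUB_j-\mu_j(U)S_{j+1}\|\le Cr^\alpha\|U\|,\qquad |\mu_j(U)|\le C\|U\|,$$

*and both $\mu_j(\mathrm{Id})$ and $\mu_j(S_j)$ lie in $[1/b,b]$.*

The proof is given in section 6.1.

We now remove the bias. As in [15], we write a limit as a telescoping series of approximations. Products will be truncated by total degree, as in Smolyak's method [18]. A complex variable $z$ records the degree. For a formal series of probes $K(z)=\sum_nK_nz^n$ and a number $z_0>0$, set $|K|_j=\sum_nz_0^n|K_n|_j$. The inequalities (3.3) remain true.

LEMMA 3.3. *The constants $r$ and $z_0\in(0,1/2]$ can be chosen, depending only on $d$ and $\Lambda$, so that the following holds. For each $j<J$ there is a series of probes $Y_j(z)$ which, in every model, converges in operator norm for $|z|<2$ and satisfies*

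$$Y_j(1)=\ell_j(0)S_{j+1},\qquad \sup_{|z|<2}\|Y_j(z)\|\le C,\qquad |Y_j|_j\le C.$$

*Proof. Step 1: functional calculus.* Let $D=D_0\cup D_1$ be the union of the disjoint discs

$$D_0=\{|\zeta|\le1/(4b)\},\qquad D_1=\{|\zeta-b|\le b-1/(2b)\}.$$

Choose $\eta\in(0,1]$, independent of $r$, such that $\|U-S_j\|\le\eta$ implies $|\mu_j(U)-\mu_j(S_j)|\le1/(4b)$.

Suppose that $\|U-S_j\|\le\eta$ or that $U=\mathrm{Id}$. Then $\mu=\mu_j(U)$ lies in $D_1$, at distance at least $1/(4b)$ from its boundary. Hence

$$(\zeta-\mu S_{j+1})^{-1}=\frac{S_{j+1}}{\zeta-\mu}+\frac{\mathrm{Id}-S_{j+1}}{\zeta}$$

has norm at most $C$ outside the interior of $D$. For small $r$, Lemma 3.2 and a Neumann series show that the resolvent of $A_jUB_j$ exists there and differs from this one by at most $Cr^\alpha$. Cauchy's formula gives

$$\|f(A_jUB_j)\|\le C\sup_D|f|,\qquad \|f(A_jUB_j)-f(\mu S_{j+1})\|\le Cr^\alpha\sup_D|f| \tag{3.5}$$

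for every $f$ that is continuous on $D$ and holomorphic inside. Here $C$ is independent of $r$.

*Step 2: polynomials.* Put $\chi=\psi=0$ on $D_0$, and put $\chi=1$ and $\psi(\zeta)=-\log\zeta$ on $D_1$. The Bernstein–Walsh theorem [14, Theorem 6.3.1] states that a function holomorphic near a compact set with connected complement is approximated on that set by polynomials, with error geometrically small in the degree.

For $f\in\{\chi,\psi\}$ we can therefore find $N=N(r,b)$ and polynomials $f^{[n]}$, $n\geq0$, of degree at most $N(n+1)$, with $\sup_D|f^{[n]}-f|\le r4^{-n}$. By symmetry we may take their coefficients real. Set

$$f_z=f^{[0]}+\sum_{n\ge1}z^n\big(f^{[n]}-f^{[n-1]}\big).$$

Then $f_1=f$, and $\sup_D|f_z-f|\le6r$ for $|z|\le2$.

*Step 3: the series.* By (2.4), there is a multiple $s\le C$ of $\Delta$ such that $\|P_{(n+1)s}-S_0\|\le\eta4^{-n}/6$ for all $n\ge0$. Define

$$
\begin{aligned}
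U_0(z)&=P_s+\sum_{n\ge1}z^n(P_{(n+1)s}-P_{ns}),\\
U_{j+1}(z)&=(1-z)\,\chi^{[0]}(A_jB_j)+z\,\chi_z\big(A_jU_j(z)B_j\big),\\
Y_j(z)&=\psi_z\big(A_jU_j(z)B_j\big).
\end{aligned}
\tag{3.6}
$$

Each coefficient of these formal series involves finitely many sums and products, so it is a probe.

We claim that $U_j$ is holomorphic for $|z|<2$, with $\|U_j(z)-S_j\|\le\eta$ and $U_j(1)=S_j$. This holds for $j=0$. Suppose it holds for $j$. By (3.5), the series defining $\chi_z(A_jU_j(z)B_j)$ converges uniformly, so $U_{j+1}$ is holomorphic and its Taylor series is the formal one. Since $\chi(\mu S_{j+1})=S_{j+1}$, (3.5) also gives

$$\|U_{j+1}(z)-S_{j+1}\|\le Cr^\alpha ,$$

with $C$ independent of $r$. We fix $r$ so small that Step 1 applies and $Cr^\alpha\le\eta$. Finally, (3.4) gives $U_{j+1}(1)=S_{j+1}$, and the claim follows.

The same reasoning shows that $Y_j$ is holomorphic and bounded by $C$. By (3.4), $Y_j(1)=\ell_j(0)S_{j+1}$.

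*Step 4: costs.* Since $r$ is now fixed, constants may depend on it. Choose $C_0\ge1$ that bounds $|U_0|_0$ and every $|(1-z)\chi^{[0]}(A_jB_j)|_{j+1}$, for all $z_0\le1/2$.

By Cauchy's estimate on $D_0$, the absolute values of the coefficients of $f^{[n]}$ sum to at most $C^{n+1}$. If $|U_j|_j\le2C_0$, then (3.3) gives

$$|f_z(A_jU_jB_j)|_{j+1}\le\sum_{n\ge0}z_0^nC_*^{\,n+1},\qquad f\in\{\chi,\psi\},$$

with $C_*\ge1$ independent of $j$ and $z_0$. Take $z_0=1/(2C_*)$. Then $|Y_j|_j\le2C_*$. The factor $z$ in the second line of (3.6) gives

$$|U_{j+1}|_{j+1}\le C_0+2z_0C_*\le2C_0,$$

which completes the induction. ∎

*Proof of Theorem 3.1.* Consider the series

$$Y(z)=Y_{j_m}(z)\,\frac{w_{j_m+1}}{w_{j_{m-1}+1}}\,Y_{j_{m-1}}(z)\cdots\frac{w_{j_2+1}}{w_{j_1+1}}\,Y_{j_1}(z)\,w_{j_1+1}.$$

All the multipliers are bounded by $1$. Hence $\|Y(z)\|\le C^m$ for $|z|<2$, and $|Y|_{j_1}\le C^m$. Since $S_jw_j=w_j$ and $w_j(0)=1$, we have $(Y(1)1)(0)=\ell_{\mathbf j}(0)$.

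Truncate the series at degree $n$ and set $z=1$. By Cauchy's estimate the error is at most $C^m2^{-n}$, and the resulting probe has cost at most $C^mz_0^{-n}$. With $n=\lceil CL\rceil$, the error is at most $e^{-L}/3$ and the cost is at most $M=e^{C'L}$.

Discard the pairs with $s_i>3Me^Lh_{j_1}^2$. This changes the expectation by at most $e^{-L}/3$. The sum of the remaining weights has $L^2$ norm at most $M$. Clipping it at $\pm3M^2e^L$ changes the expectation by at most $e^{-L}/3$ again, and gives $\Phi$. ∎

## 4. Summation over scales.

**4.1. Averages along the path.** Let $\bar t$ be the smallest multiple of $\Delta$ that is at least $t$, and put $\bar X_t=X_{\bar t}$. For a bounded time interval $I$, write $\langle Z\rangle_I=|I|^{-1}\int_IZ_t\,dt$. An *$I$-statistic* is a model-independent function of the observations up to time $\sup I+|I|+1$. The next two results hold for every model in $\mathcal M$ and every initial law.

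LEMMA 4.1. *There is $C_2\ge1$ with the following property. Let $m,L,\mathbf j$ be as in Theorem 3.1, and let $|I|\ge e^{C_2L}h_{j_1}^2$. There is a deterministic partition of $I$ into intervals of length at least $e^{-C_2L}h_{j_m}^2$, and a process $Z$ equal to an $I$-statistic on each of them, such that $|Z|\le e^{C_2L}$ and*

$$\mathbb E\big|\big\langle(Z-\ell_{\mathbf j}(\bar X))\,g(\bar X)\big\rangle_I\big|\le e^{-L}\|g\|_\infty$$

*for all bounded measurable $g$.*

*Proof.* Take $\Phi$ from Theorem 3.1 with $3L$ in place of $L$. It is bounded by $M=e^{3C_1L}$ and has duration $\tau=Mh_{j_1}^2\ge\Delta$. Split $I$ into equal intervals of length $\sigma\in[\sigma_0/2,\sigma_0]$, where $\sigma_0=e^{-C'L}h_{j_m}^2$. For $t$ in one of these intervals, let $s(t)$ be its right endpoint rounded up to a multiple of $\Delta$. Let $Z_t$ be $\Phi$ evaluated on the path starting at time $s(t)$.

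We may assume that $|g|\le1$. Put $\phi(x)=\mathbb E_x\Phi$ and write

$$Z_t-\ell_{\mathbf j}(\bar X_t)=\big[Z_t-\phi(X_{s(t)})\big]+\big[(\phi-\ell_{\mathbf j})(X_{s(t)})\big]+\big[\ell_{\mathbf j}(X_{s(t)})-\ell_{\mathbf j}(\bar X_t)\big].$$

The first bracket, multiplied by $g(\bar X_t)$, has conditional mean zero given the path up to time $t$. It is determined by the path up to time $t+3\tau$. Its average over $I$ therefore has second moment at most $24M^2\tau/|I|$.

The second bracket is at most $e^{-3L}$ in absolute value.

For the third, note that $\ell_{\mathbf j}$ is $C^m/h_{j_m}$-Lipschitz, and that

$$\int_I(s(t)-\bar t)\,dt\le\int_I(\overline{t+\sigma}-\bar t)\,dt\le\sigma(|I|+\Delta)\le2\sigma|I|.$$

By (2.4) and Jensen's inequality, its contribution is at most $C^m\sqrt\sigma/h_{j_m}$.

Choosing first $C'$ and then $C_2$ large makes each contribution at most $e^{-L}/3$. ∎

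**4.2. Moments of the energy.** Put $G_j=\sum_{j\le i<J}\ell_i$. Thus $G_j=V_J-V_j$ for $j\le J$, and $G_j=0$ for $j\ge J$. In each model the series converges absolutely and uniformly in $x$, because $V$ is smooth. The only quantitative bound we use is

$$|G_j|\le H:=\max(1,2\log\Lambda).$$

THEOREM 4.2. *There is $L_0=L_0(d,\Lambda)\ge3$ with the following property. Let $m,j\ge0$ be integers, and suppose that*

$$L\ge L_0,\qquad m\le\frac{L}{12\log L},\qquad |I|\ge e^{2C_2L}h_j^2. \tag{4.1}$$

*For every known measurable $g$ with $|g|\le1$ there is an $I$-statistic $\hat M$ such that*

$$\mathbb E\big|\hat M-\langle(gG_j^m)(\bar X)\rangle_I\big|\le e^{-L}.$$

*Proof.* We use induction on $m$, simultaneously for all $L$, $j$, and $I$. If $m=0$ or $j\ge J$, the time average is itself an $I$-statistic. Otherwise, for $j\le i<J$ put

$$L_i=2L+(i-j)/C_2,\qquad N_i=\lceil C_3L_i\rceil,\qquad C_3=C_2+2C_2(C_2+1).$$

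A *cluster at $i$* is a tuple $\mathbf c=(c_1,\dots,c_n)$ with $1\le n\le m$ and $i=c_1\le\dots\le c_n<J$, whose consecutive differences are less than $N_i$.

Expand $G_j^m$ into monomials. In each monomial, sort the indices, call the smallest one $i$, and cut at the first gap of size at least $N_i$, if there is one. The indices beyond the cut are otherwise unrestricted, so they can be summed again. This gives

$$G_j^m=\sum_{j\le i<J}\ \sum_{\mathbf c\text{ at }i}K_{\mathbf c}\,\ell_{\mathbf c}\,G_{c_n+N_i}^{\,m-n}, \tag{4.2}$$

where $K_{\mathbf c}\le m^m$ counts the ways of placing the entries of $\mathbf c$ among $m$ positions. There are at most $mN_i^m$ clusters at $i$.

Fix such a cluster. Since $r^2\le1/e$, we have $|I|\ge e^{C_2L_i}h_i^2$. Lemma 4.1, applied with $L_i$, gives a process $Z^{\mathbf c}$ and a partition of $I$ into intervals $I'$. Put $L'=(C_2+1)L_i$. By the choice of $N_i$,

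$$|I'|\ge e^{-C_2L_i}h_{c_n}^2\ge e^{2C_2L'}h_{c_n+N_i}^2 .$$

The induction hypothesis therefore gives an $I'$-statistic $\hat M_{\mathbf c,I'}$ that estimates $\langle(gG_{c_n+N_i}^{m-n})(\bar X)\rangle_{I'}$ with mean absolute error at most $e^{-L'}$. Set

$$\hat M_{\mathbf c}=\sum_{I'}\frac{|I'|}{|I|}\,Z^{\mathbf c}_{I'}\,\hat M_{\mathbf c,I'} ,$$

where $Z^{\mathbf c}_{I'}$ is the value of $Z^{\mathbf c}$ on $I'$. This is an $I$-statistic.

Replacing each $\hat M_{\mathbf c,I'}$ by its target changes $\hat M_{\mathbf c}$ by at most $e^{C_2L_i-L'}=e^{-L_i}$ in $L^1$. This uses only the bound on $|Z^{\mathbf c}|$, and no independence. Lemma 4.1 then gives

$$\mathbb E\big|\hat M_{\mathbf c}-\langle(g\,\ell_{\mathbf c}\,G_{c_n+N_i}^{m-n})(\bar X)\rangle_I\big|\le2H^me^{-L_i}. \tag{4.3}$$

Take $L_0\ge8C_3H$. Since $L/\log L$ is increasing, (4.1) yields

$$mN_i^m\cdot m^m\cdot2H^m\le(8C_3HL_i^2)^m\le L_i^{3m}\le e^{L_i/4}.$$

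The errors (4.3), weighted by $K_{\mathbf c}$, therefore sum to at most

$$\sum_{i\ge j}e^{-3L_i/4}=\frac{e^{-3L/2}}{1-e^{-3/(4C_2)}}\le e^{-L},$$

after increasing $L_0$. Together with (4.2), this shows that $\hat M=\sum_i\sum_{\mathbf c}K_{\mathbf c}\hat M_{\mathbf c}$ converges almost surely in every model and has the required accuracy. We set $\hat M=0$ where the series diverges. ∎

**4.3. Proof of Theorem 2.2.** By enlarging the constants we may assume that $T$ is large. For every initial law and $|I|\ge1$, (2.4) gives

$$\mathbb E|\langle g(\bar X)\rangle_I-\rho(g)|\le C\|g\|_\infty|I|^{-1/2}. \tag{4.4}$$

Take

$$I=[0,T/3],\qquad L=\frac{\log(T/3)}{2C_2},\qquad k=\Big\lfloor\frac{L}{12\log L}\Big\rfloor .$$

For $m\le k$ and known bounded $g$, Theorem 4.2 with $j=0$ estimates $\langle(gV_J^m)(\bar X)\rangle_I$ with error at most $e^{-L}\|g\|_\infty$. It uses only data in $[0,T]$. By (3.2) and (4.4), for parts 1 and 2 it suffices to estimate $\langle F(\bar X,V_J(\bar X))\rangle_I$.

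*Part 1.* Estimate the terms with $m\le k$ separately. The total estimation error is at most $\kappa e^\kappa e^{-L}$. Since $k\log k\sim L/12$, the omitted terms contribute at most

$$\sum_{m>k}\frac{\kappa^{m+1}H^m}{m!}\le C_\kappa e^{-L/24}.$$

This proves part 1 with $\gamma=1/(48C_2)$.

*Part 2.* Apply Jackson's linear approximation operator in the variable $v$. It gives a polynomial $\sum_{m\le k}g_m(x)v^m$, with measurable coefficients, that is within $C/k$ of $F(x,v)$ for $|v|\le H$. This polynomial is bounded by $C$ on $[-H,H]$, so $\sum_m\|g_m\|_\infty\le C^k$. Termwise estimation has error at most

$$C/k+C^ke^{-L}\le C\log L/L. \tag{4.5}$$

This is the stated rate.

Now let $d=2$, and put $j=\min\big(J,\lceil T^{1/3}(\log T)^{2/3}\rceil\big)$. Estimate $\rho_j(x)$ by $\langle\phi(\bar X)\rangle_{[0,T/4]}$, where $\phi=w_j^2(\cdot-x)/q_j$. By (2.2) and (2.4),

$$|\operatorname{Cov}(\phi(X_0),\phi(X_t))|\le \frac{Ce^{-ct}}{t+h_j^2}.$$

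Since $\Delta\le Ch_j^2$, this unbiased estimator has variance at most $Cj/T$. Clipping it to $[\Lambda^{-1},\Lambda]$ and taking minus the logarithm gives $\hat V_j$ with $\mathbb E\|\hat V_j-V_j\|_{L^1}\le C\sqrt{j/T}$.

Condition on the path up to time $T/4+1$. Take $I=[T/4+1,T/2]$, and regard $\tilde F(x,u)=F(x,\hat V_j(x)+u)$ as known. By (3.2) and (4.4), it remains to estimate $\langle\tilde F(\bar X,G_j(\bar X))\rangle_I$. If $j=J$, this quantity is observed. Otherwise (4.1) holds with $L=j/(2C_2)$, and the argument for (4.5) gives error at most $C\log j/j$. In both cases the errors are at most $C(\log T/T)^{1/3}$.

*Part 3.* Return to the first choice of $I,L,k$. Let $\nu_J$ be the law of $V_J(X_0)$. Its moments of order $m\le k$ have estimators $\hat M_m$ with error at most $e^{-L}+C^kT^{-1/2}$. From a fixed countable dense family of probability measures on $[-H,H]$, choose $\hat\nu$ to minimize $\sum_{m\le k}|\hat M_m-\int v^m\,d\hat\nu|$ to within $e^{-L}$. Kantorovich duality and Jackson's approximation give

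$$\mathcal W_1(\hat\nu,\nu_J)\le\frac Ck+C^k\Big(e^{-L}+2\sum_{m\le k}\Big|\hat M_m-\int v^m\,d\nu_J\Big|\Big).$$

The right side has expectation at most $C/k$. Finally, (3.2) gives $\mathcal W_1(\nu_J,\nu)\le C\omega_\rho(\sqrt\Delta)$. ∎

In these bounds stationarity was used only for the improvement when $d=2$. By the Markov property, $F$ may therefore be chosen from an earlier part of the record. In particular, one can estimate the actual loss of any fitted density with values in $[\Lambda^{-1},\Lambda]$, however it was regularized.

## 5. Conclusions and future work.

For a uniformly elliptic reversible diffusion on the torus with bounded potential, a continuous record determines the entropy, the free energy, and the energy distribution to an accuracy that does not depend on the roughness of the coefficients. Independent samples do not have this property. For $d\ge2$, it cannot be obtained by first estimating the potential consistently.

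Several questions remain.

• The exponent $\gamma$ comes from the constants in (2.2) and (2.3) and may be very small. We do not know the optimal exponent, even for the entropy.

• For $d\ge3$, a factor $\log\log T$ separates the bounds for Lipschitz functionals. We do not claim that the rate for $d=2$ is optimal.

• The estimators were designed for the proof and have not been tested numerically.

• The second order Langevin equation, also treated in [13], is not covered by the kernel estimates used here.

## 6. Appendix.

### 6.1. Proof of Lemma 3.2.

Write $h=h_j$ and $t=t_j$. All constants in this proof are independent of $r$. Define

$$\xi(y)=\frac{q_j\,\rho_{j+1}(0)\,p_t(y,0)}{w_j(y)},\qquad A^\circ f=w_{j+1}\,P_t(f/w_j)(0),\qquad B^\circ f=\xi\,\frac{\rho(w_{j+1}f)}{\rho(w_{j+1}^2)}.$$

By (2.2) and (3.1), $\|\xi\|_\infty$, $\|A^\circ\|$, and $\|B^\circ\|$ are at most $C$. We have

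$$A^\circ UB^\circ=\mu_j(U)S_{j+1},\qquad \mu_j(U):=P_t\big((U\xi)/w_j\big)(0),$$

and $|\mu_j(U)|\le C\|U\|$. Moreover,

$$\mu_j(S_j)=\frac{\rho_{j+1}(0)}{\rho_j(0)},\qquad \mu_j(\mathrm{Id})=q_j\,\rho_{j+1}(0)\int\frac{p_t(0,y)^2}{w_j(y)^2}\,\rho(y)\,dy .$$

Both lie between positive constants, by Assumption 1 and (2.2). It remains to prove that

$$\|A_j-A^\circ\|+\|B_j-B^\circ\|\le Cr^\alpha .$$

Let $|f|\le1$. We use the elementary bound

$$w_{j+1}(y)\le Cr^{d+1}w_j(y)\qquad(|y|>h). \tag{6.1}$$

Put $u=P_t(f/w_j)$, so that $(A_j-A^\circ)f=w_{j+1}(u-u(0))$. For $|y|\le h$, (2.3) gives $|u(y)-u(0)|\le C(|y|/h)^\alpha$, and $w_{j+1}(y)(|y|/h)^\alpha\le r^\alpha$. For $|y|>h$, use $|u|\le C/w_j$ and (6.1). This bounds $\|A_j-A^\circ\|$.

Next,

$$|(B_j-B^\circ)f(y)|\le\frac{Cr^{-d}}{w_j(y)}\int|p_t(y,x)-p_t(y,0)|\,w_{j+1}(x)\,dx.$$

For $|x|\le h$, the difference of kernels is at most $C(|x|/h)^\alpha h^{-d}w_j(y)$. Since $\alpha<1$, this region contributes at most

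$$Ch_{j+1}^{-d}\int(|x|/h)^\alpha w_{j+1}(x)\,dx\le Cr^\alpha.$$

By (6.1), (2.2), and (3.1), the region $|x|>h$ contributes at most

$$\frac{Cr}{w_j(y)}\int\big(p_t(y,x)+p_t(y,0)\big)w_j(x)\,dx\le Cr. \qquad ∎$$

### 6.2. Proof of Theorem 2.1.

Divide the torus into $N^d$ cubes $Q$ of side $h=1/N$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_Q$ be its copy rescaled to $Q$. For a small constant $\delta\le1/4$, the densities

$$\rho_\theta=1+\sum_Q\theta_Q\varphi_Q,\qquad|\theta_Q|\le\delta,$$

define models in $\mathcal M_0$.

*Part 1.* The expected time spent in $Q$ before time $T+1$ is at most $\Lambda(T+1)h^d$. From any starting point in the closure of $Q$, (2.2) shows that the expected time spent in $Q$ during one unit of time is at least

$$ch^d\int_{h^2}^1t^{-d/2}\,dt\ge ch^d\log N.$$

By the strong Markov property, the path meets $Q$ before time $T$ with probability at most $CT/\log N$.

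Two models that differ only in $\theta_Q$ give the same measure to paths that avoid $Q$. For large $N$, their laws are thus within $1/2$ in total variation. Changing $\theta_Q$ from $\delta$ to $-\delta$ changes $V$ by $ch^d$ in $L^1(Q)$. Assouad's lemma [21] on $\{-\delta,\delta\}^{N^d}$ gives the claim.

*Part 2.* Let $f$ be a smooth nonconstant density on the circle with values in $(\Lambda^{-1},\Lambda)$. The functions $1$, $f^{-2}$, and $\log f$ are linearly independent. Hence the map $f\mapsto(\int f,\int f^{-1},\int f\log f)$ has surjective derivative at $f$. We can therefore choose two such densities $f_0,f_1$ with the same value of $\int f_i^{-1}$ and different entropies.

Take $\rho(x)=f_i(Nx_1)$, whose entropy does not depend on $N$. By periodic homogenization [12], as $N\to\infty$ the process converges weakly to a Brownian motion with uniform initial law and generator

$$\Big(\int f_i^{-1}\Big)^{-1}\partial_1^2+\partial_2^2+\dots+\partial_d^2.$$

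This limit is the same for $i=0$ and $i=1$. For fixed $\Delta>0$ and $T$, (2.2) bounds the joint density of the observations uniformly in $N$. Expectations of all bounded measurable functions of the observations therefore converge.

We may clip an estimator to the interval between the two entropies. It then has the same limiting mean under both sequences of models, so its maximal risk is at least half the length of that interval. For independent draws the argument is the same, with uniform limiting law.

*Part 3.* Take $N=\lceil T\rceil$. Since $d\ge3$, (2.2) gives

$$\sup_y\mathbb E_y\int_0^T\mathbf 1_Q(X_t)\,dt\le C\int_0^1\min(1,h^dt^{-d/2})\,dt+CTh^d\le Ch^2. \tag{6.2}$$

Fix $Q$ and all coordinates of $\theta$ other than $\theta_Q$. Let $\mathbb P_\zeta$ be the law of the path when $\theta_Q=\zeta$, and put $u_\zeta=\nabla\log(1+\zeta\varphi_Q)$. By Girsanov's theorem, the density of $\mathbb P_\zeta$ with respect to $\mathbb P_0$ is

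$$R_\zeta=(1+\zeta\varphi_Q(X_0))\exp\Big(\frac1{\sqrt2}\int_0^Tu_\zeta(X_t)\cdot dW_t-\frac14\int_0^T(u_\zeta\cdot u_\zeta)(X_t)\,dt\Big).$$

This formula defines a holomorphic $L^1(\mathbb P_0)$-valued function on the complex disc $|\zeta|<2\delta$, where $|u_\zeta|^2\le C\delta^2h^{-2}\mathbf 1_Q$. The Cauchy–Schwarz inequality and the exponential martingale give

$$\mathbb E_{\mathbb P_0}|R_\zeta|\le2\Big(\mathbb E_{\mathbb P_0}\exp\Big(\frac32\int_0^T|u_\zeta(X_t)|^2\,dt\Big)\Big)^{1/2}.$$

Khasminskii's lemma [17] states that if $g\ge0$ and $\sup_y\mathbb E_y\int_0^Tg(X_t)\,dt\le1/2$, then $\sup_y\mathbb E_y\exp\int_0^Tg(X_t)\,dt\le2$. By (6.2), we thus have $\|R_\zeta\|_{L^1}\le3$ when $\delta$ is small. The $n$th Taylor coefficient of $R_\zeta$ then has $L^1$ norm at most $3(2\delta)^{-n}$.

For each even $k\geq 2$ there are probability measures $\pi_0,\pi_1$ on $[-\delta,\delta]$ whose moments agree up to order $k$ and whose integrals of $|\zeta|$ differ by at least $c\delta/k$ [10, 4]. For these measures,

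$$\Big\|\int R_\zeta\,d(\pi_0-\pi_1)(\zeta)\Big\|_{L^1}\le6\cdot2^{-k}.$$

Draw the $\theta_Q$ independently, either all from $\pi_0$ or all from $\pi_1$. Changing the prior one cube at a time shows that the two mixtures of path laws are within $3N^d2^{-k}$ in total variation. This is at most $1/2$ for some even $k\le C\log T$.

The functional

$$\|\rho_\theta-1\|_{L^1}=\|\varphi\|_{L^1}N^{-d}\sum_Q|\theta_Q|$$

has prior means differing by at least $c/k$, and prior standard deviations at most $N^{-d/2}$. Every estimator therefore has maximal risk at least $c/k-N^{-d/2}$. This proves the claim for large $T$. It extends to all $T\ge16$ because the minimax risk is nonincreasing in $T$. ∎

## REFERENCES

[1] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: Sharp best order of convergence estimates*, Sankhyā Ser. A, 50 (1988), pp. 381–393.

[2] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist., 23 (1995), pp. 11–29.

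[3] A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda, *Complexity of high-dimensional identity testing with coordinate conditional sampling*, arXiv:2207.09102 (2022).

[4] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011), pp. 1012–1041.

[5] A. Dalalyan and M. Reiss, *Asymptotic statistical equivalence for ergodic diffusions: The multidimensional case*, Probab. Theory Related Fields, 137 (2007), pp. 25–47.

[6] M. Giordano and K. Ray, *Nonparametric Bayesian inference for reversible multidimensional diffusions*, Ann. Statist., 50 (2022), pp. 2872–2898.

[7] Y. Han, J. Jiao, T. Weissman, and Y. Wu, *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist., 48 (2020), pp. 3228–3250.

[8] W. Kong and G. Valiant, *Spectrum estimation from samples*, Ann. Statist., 45 (2017), pp. 2218–2247.

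[9] Y. A. Kutoyants, *Statistical Inference for Ergodic Diffusion Processes*, Springer, London, 2004.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999), pp. 221–253.

[11] S.-K. Ma, *Calculation of entropy from data of motion*, J. Stat. Phys., 26 (1981), pp. 221–240.

[12] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization*, Springer, New York, 2008.

[13] Y. Pokern, A. M. Stuart, and E. Vanden-Eijnden, *Remarks on drift estimation for diffusion processes*, Multiscale Model. Simul., 8 (2009), pp. 69–95.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[15] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

[16] L. Saloff-Coste, *Uniformly elliptic operators on Riemannian manifolds*, J. Differential Geom., 36 (1992), pp. 417–450.

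[17] B. Simon, *Schrödinger semigroups*, Bull. Amer. Math. Soc. (N.S.), 7 (1982), pp. 447–526.

[18] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Soviet Math. Dokl., 4 (1963), pp. 240–243.

[19] C. Strauch, *Adaptive invariant density estimation for ergodic diffusions over anisotropic classes*, Ann. Statist., 46 (2018), pp. 3451–3480.

[20] K.-T. Sturm, *Analysis on local Dirichlet spaces III. The parabolic Harnack inequality*, J. Math. Pures Appl., 75 (1996), pp. 273–297.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[22] R. Zwanzig, *Diffusion in a rough potential*, Proc. Natl. Acad. Sci. USA, 85 (1988), pp. 2029–2030.
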